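# A Short Proof of the Relative Loss Equality for On-line Density Estimation with the Exponential Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Azoury and Warmuth gave an exact formula for the extra loss that on-line density estimation in an exponential family incurs over off-line estimation. We prove their formula by comparing two coefficients. The update of the on-line algorithm says that a certain function of the parameter is constant. Evaluating this function at the on-line parameter and at the off-line parameter, and summing over the trials, gives the theorem. The proof covers both of their algorithms, every initial weight and every comparison parameter. It uses no cumulative objective, no optimality condition, no duality, and nothing about Bregman divergences beyond their definition.

## 1 Introduction

Suppose that a learner estimates the mean of a Gaussian from numbers $x_1,\dots,x_T$ that arrive one by one. In trial $t$ it guesses the average $\mu_t$ of the numbers seen so far, with $\mu_1$ arbitrary, and pays $(x_t-\mu_t)^2$. With hindsight it would have used the final average $\mu_{T+1}$ throughout. To compare the two costs, look at the polynomial

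$$(x_t-\mu)^2+(t-1)(\mu-\mu_t)^2-t(\mu-\mu_{t+1})^2 .$$

Its quadratic and linear terms in $\mu$ vanish, so it has the same value at $\mu=\mu_t$ as at $\mu=\mu_{T+1}$. Summing over $t$ gives

$$\sum_{t=1}^T(x_t-\mu_t)^2-\sum_{t=1}^T t(\mu_t-\mu_{t+1})^2=\sum_{t=1}^T(x_t-\mu_{T+1})^2 .$$

This is the simplest case of the main theorem of Azoury and Warmuth [AW99, Theorem 3.4], which treats any exponential family, a weighted initial parameter, and two on-line algorithms. We show that the same argument proves the whole theorem with no additional step.

### Overview of previous work

The use of divergences as potentials in on-line learning was developed by Kivinen and Warmuth [KW97], among others. In this tradition, [AW99] gives two proofs of the theorem, one through the cumulative objective of the algorithm and one through convex duality. Later accounts are [AW01] and [CBL06, Chapter 11]. The theorem can also be derived from the general analysis of Follow-the-Regularized-Leader ([McM17, Lemma 5], stated as an equality in [Ora19, Section 7.1]), or from the three-point identity of Chen and Teboulle [CT93].

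Equalities of the same kind have recently appeared for proper scoring rules: see [FH26, Proposition 16], [FGM26, Lemma 1] and [CGK+26, Lemma 3.4]. The argument of Foster and Hart [FH26] is particularly short. It treats the case with no initial weight and with the final average as the comparison parameter.

Our ingredients are old. The potential and its telescoping come from [AW99], and the cancellation of the cumulant function is implicit in the proof of their Lemma 3.3. The constancy we use is the logarithmic form of conjugate updating [DY79], which is expressed through Bregman divergences in [AD10]. Evaluating Bayes' rule at a freely chosen parameter is the idea of the "candidate's formula" [Bes89, Chi95]. What we add is the observation that two such evaluations are the entire proof of the theorem.

### Outline

Section 2 gives the definitions. Section 3 states and proves the theorem and then applies it to the Gaussian. Section 4 repeats the argument for linear regression. Section 5 explains the connection with Bayes' rule and compares the proof with the earlier ones. Section 6 concludes.

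## 2 Exponential Families and Their Divergences

An exponential family has densities

$$P_G(x|\theta)=\exp(\theta\cdot x-G(\theta))\,P_0(x),\qquad \theta\in\Theta\subseteq\mathbf R^d .$$

Here $G$ is the cumulant function, $\theta$ is the natural parameter, and $\mu=\nabla G(\theta)$ is the expectation parameter. Subscripts carry over, so that $\mu_t=\nabla G(\theta_t)$.

The loss of $\theta$ on the example $x_t$ is its negative log-likelihood,

$$L_t(\theta)=G(\theta)-\theta\cdot x_t-\ln P_0(x_t). \tag{2.1}$$

The Bregman divergence [Bre67] between $\theta$ and another parameter $\theta_t$ is

$$\Delta_G(\theta,\theta_t)=G(\theta)-\theta\cdot\mu_t-\bigl(G(\theta_t)-\theta_t\cdot\mu_t\bigr). \tag{2.2}$$

We have ordered the terms to show that (2.1) and (2.2) have the same shape. Each is $G(\theta)$, minus a linear term, minus a term free of $\theta$.

## 3 Density Estimation with the Exponential Families

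Fix an arbitrary sequence of examples $x_1,\dots,x_T$ and an initial parameter $\theta_1$, and write $L_{1..t}=\sum_{q=1}^tL_q$. We write $n_t$ and $n_B$ for the inverse learning rates $\eta_t^{-1}$ and $\eta_B^{-1}$ of [AW99].

The off-line algorithm has a weight $n_B\ge0$. It chooses the minimizer $\theta_B$ of $n_B\Delta_G(\theta,\theta_1)+L_{1..T}(\theta)$.

The on-line algorithm has a weight $n_1\ge0$. After trial $t$ it moves to the parameter $\theta_{t+1}$ whose expectation parameter is

$$\mu_{t+1}=\frac{n_1\mu_1+x_1+\dots+x_t}{n_1+t}.$$

With $n_t=n_1+t-1$, this update reads

$$n_{t+1}=n_t+1,\qquad n_{t+1}\mu_{t+1}=n_t\mu_t+x_t. \tag{3.1}$$

The **incremental off-line algorithm** takes $n_1=n_B$, and the **forward algorithm** takes $n_1=n_B+1$. As in [AW99], the quantities in the theorem are understood to be defined: the parameters $\theta_1,\dots,\theta_{T+1},\theta_B$ exist in $\Theta$ and the losses are finite.

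**Theorem 3.1** (Azoury and Warmuth). *Each of the two on-line algorithms satisfies*

$$
\begin{aligned}
&\sum_{t=1}^TL_t(\theta_t)-\bigl(L_{1..T}(\theta_B)+n_B\Delta_G(\theta_B,\theta_1)\bigr)\\
&\quad=(n_1-n_B)\Delta_G(\theta_B,\theta_1)-n_{T+1}\Delta_G(\theta_B,\theta_{T+1})+\sum_{t=1}^Tn_{t+1}\Delta_G(\theta_t,\theta_{t+1}).
\end{aligned}
$$

*The same holds for every $n_1\ge0$, and with any point of $\Theta$ in place of $\theta_B$.*

**Proof:** The function

$$c_t(\theta)=L_t(\theta)+n_t\Delta_G(\theta,\theta_t)-n_{t+1}\Delta_G(\theta,\theta_{t+1}) \tag{3.2}$$

is constant: $G(\theta)$ has coefficient $1+n_t-n_{t+1}$ and $\theta$ has coefficient $n_{t+1}\mu_{t+1}-n_t\mu_t-x_t$, and both are zero by (3.1). Hence $\sum_tc_t(\theta_t)=\sum_tc_t(\theta_B)$. On the left $\Delta_G(\theta_t,\theta_t)=0$, and on the right the divergences telescope, so

$$\sum_{t=1}^TL_t(\theta_t)-\sum_{t=1}^Tn_{t+1}\Delta_G(\theta_t,\theta_{t+1})=L_{1..T}(\theta_B)+n_1\Delta_G(\theta_B,\theta_1)-n_{T+1}\Delta_G(\theta_B,\theta_{T+1}).$$

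This is the claim, whose terms in $n_B$ are the same on both sides. □

The proof never divides by a weight, so $n_1=0$ and $n_B=0$ need no separate treatment. For the incremental off-line algorithm we have $n_1=n_B$ and $\theta_B=\theta_{T+1}$, and only the last sum remains on the right side of the theorem.

### 3.1 Density Estimation with a Gaussian

Since $c_t$ is constant, it may be evaluated at any other convenient point. We use this freedom to recover the Gaussian bound of [AW99].

Here $\theta=\mu$ and $\Delta_G(\theta,\theta_t)=\|\theta-\mu_t\|^2/2$. After dropping an additive constant, $L_t(\theta)=\|x_t-\theta\|^2/2$. Assume that $n_1>0$ and $\mu_1=0$.

By (3.1), $x_t-\mu_t=n_{t+1}(\mu_{t+1}-\mu_t)$, and so

$$c_t(\theta_t)=(n_{t+1}^2-n_{t+1})\Delta_G(\theta_t,\theta_{t+1})=n_tn_{t+1}\Delta_G(\theta_t,\theta_{t+1}).$$

Equating this with $c_t(0)$ and dividing by $n_t$ gives

$$n_{t+1}\Delta_G(\theta_t,\theta_{t+1})=\frac{\|x_t\|^2-\|\mu_{t+1}\|^2}{2n_t}+\frac{\|\mu_t\|^2-\|\mu_{t+1}\|^2}{2}.$$

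The last sum in the theorem therefore equals

$$\sum_{t=1}^T\frac{\|x_t\|^2}{2n_t}-\sum_{t=1}^{T-1}\frac{\|\mu_{t+1}\|^2}{2n_t}-\frac{n_{T+1}}{2n_T}\|\mu_{T+1}\|^2. \tag{3.3}$$

For the incremental off-line algorithm, (3.3) is the relative loss, that is, the left side of the theorem. For the forward algorithm, $\mu_B=(n_{T+1}/n_T)\mu_{T+1}$. The two other terms on the right side of the theorem then add up to $\frac{n_{T+1}}{2n_T}\|\mu_{T+1}\|^2$ and cancel the last term of (3.3).

Thus, if $\|x_t\|\le X$ for all $t$ and $n_1>1$, the relative loss of either algorithm is at most

$$\frac{X^2}{2}\sum_{t=1}^T\frac1{n_t}\le\frac{X^2}{2}\ln\Bigl(1+\frac{T}{n_1-1}\Bigr).$$

## 4 Linear Regression

The weights may also be matrices. Let $L_t(\theta)=(x_t\cdot\theta-y_t)^2/2$, and write $\|v\|_A^2=v'Av$, where the prime denotes the transpose. On-line ridge regression starts from $\theta_1$ and a symmetric positive definite matrix $A_1$, and updates by

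$$A_{t+1}=A_t+x_tx_t',\qquad A_{t+1}\theta_{t+1}=A_t\theta_t+y_tx_t.$$

These two equations say that the quadratic and linear parts of

$$L_t(\theta)+\tfrac12\|\theta-\theta_t\|_{A_t}^2-\tfrac12\|\theta-\theta_{t+1}\|_{A_{t+1}}^2$$

vanish. Evaluate at $\theta_t$ and at an arbitrary fixed $\theta$, and sum over $t$. This gives the known equality for ridge regression [AW01]:

$$\sum_{t=1}^TL_t(\theta_t)-L_{1..T}(\theta)=\tfrac12\|\theta-\theta_1\|_{A_1}^2-\tfrac12\|\theta-\theta_{T+1}\|_{A_{T+1}}^2+\tfrac12\sum_{t=1}^T\|\theta_t-\theta_{t+1}\|_{A_{t+1}}^2 .$$

## 5 Relationship to Bayes' Rule and to Earlier Proofs

The constant $c_t$ has a probabilistic meaning. Suppose that the integrals $Z_t=\int_\Theta e^{-n_t\Delta_G(\theta,\theta_t)}d\theta$ are finite, and let $P_t(\theta)=e^{-n_t\Delta_G(\theta,\theta_t)}/Z_t$. Exponentiating (3.2) gives

$$\frac{P_G(x_t|\theta)\,P_t(\theta)}{P_{t+1}(\theta)}=e^{-c_t}\,\frac{Z_{t+1}}{Z_t}.$$

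The left side is likelihood times prior over posterior, which is the predictive density of $x_t$ whatever $\theta$ is. The normalizers are the same at our two evaluation points, which explains why the proof needs neither integrals nor a proper prior.

The earlier proofs also end in a telescoping sum. They differ from ours in what must be established first.

- **Duality** [AW99, Lemmas 3.1 and 3.2]. One introduces the convex conjugate of $G$, computes the on-line and off-line totals separately in terms of it, and converts the dual divergences back.

- **Cumulative objective** [AW99, Lemma 3.3]. One introduces $V_{t+1}=n_1\Delta_G(\cdot,\theta_1)+L_{1..t}$, shows that its gradient vanishes at $\theta_{t+1}$, and identifies its Bregman divergence as $n_{t+1}\Delta_G$. One then expands three divergences into nine terms. The Follow-the-Regularized-Leader equality [Ora19] can replace this expansion, but both facts about $V_{t+1}$ are still needed to turn its terms into divergences.

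- **Three-point identity** [CT93]. One writes the difference of losses as a gradient term minus a divergence, substitutes the update into the gradient term, and converts the resulting inner product into three further divergences.

- **Linearity in the example** [FH26]. One puts the off-line loss in closed form, subtracts the relative losses at consecutive horizons, and uses linearity again to merge terms. Like ours, this needs no optimality condition. To reach Theorem 3.1 one must also add the initial weight and move the comparison parameter from $\theta_{T+1}$ to $\theta_B$.

In our proof these steps are replaced by reading off two coefficients, whose vanishing is the update (3.1) itself. No off-line loss is computed, and the value of $c_t$ is never needed. The divergences $\Delta_G(\theta_t,\theta_{t+1})$, which the other proofs have to assemble, appear by substitution.

## 6 Conclusion

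The relative loss equality of Azoury and Warmuth states that one number, $\sum_tc_t$, can be computed along the on-line parameters or at a fixed parameter. The proof uses neither the convexity of $G$ nor the fact that $\mu_t$ is a gradient. These properties matter only afterwards, when the divergences are signed and estimated to turn the equality into a bound.
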